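\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\q}{\mathbf q}
\newcommand{\y}{\mathbf y}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Linear Convergence to the Global Optimum for the Information Bottleneck under Perfect Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of information bottleneck representations that are independent of a sensitive variable. The existing solver, when its iterates stay uniformly positive, approaches an approximately feasible stationary point at a rate governed by an unknown Kurdyka--{\L}ojasiewicz exponent. We give a proximal method that, on every rational source, has perfectly private iterates, is within $2^{-k}$ of the global optimum after $k$ steps, and converges linearly to a global minimizer. For bounded representation, utility and sensitive alphabets, its cost is polynomial in $k$ and in the size of the source. We also solve the rate-constrained problem in time polynomial in the number of accurate digits, even when the representation alphabet is unrestricted. The bound on the sensitive alphabet is necessary: the problem is NP-hard for a binary utility variable, and under the exponential time hypothesis the exponent of the running time must grow linearly with the sensitive alphabet.
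\end{abstract}

\section{Introduction}
The information bottleneck (IB) of Tishby, Pereira and Bialek~\cite{tishby} asks how much a representation $U$ of a source $X$ can reveal about a variable $Y$ when $I(X;U)$ is limited. If $X$ is correlated with a sensitive variable $S$, releasing $U$ may also disclose $S$. The privacy funnel~\cite{funnel} measures this disclosure by $I(S;U)$, and perfect privacy~\cite{calmon,rassouli} requires it to vanish. Combining the two requirements gives a nonconvex problem: maximize $I(U;Y)$ subject to $I(X;U)\le R$ and $I(S;U)=0$. This paper concerns the speed at which its optimum can be approached.

\subsection{Related work}
Rassouli and G\"und\"uz~\cite{rassouli} reduced the problem without a rate constraint to a linear program. Sreekumar and G\"und\"uz~\cite{sreekumar} introduced the rate constraint and obtained a linear program when it is inactive. In the active regime one can discretize the posteriors in the convex-hull description of Witsenhausen and Wyner~\cite{ww}, but the size of a grid giving accuracy $\epsilon$ grows like a power of $1/\epsilon$.

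The closest work is that of Zhong, Assaad and Sreekumar~\cite{zas}. Following splitting methods for the IB~\cite{huang}, they apply a perturbed alternating direction method of multipliers (ADMM) to the Lagrangian form of the problem, with $|\mathcal U|$ fixed. Their Theorems~1--3 and Lemma~5 assume that all iterates stay uniformly away from the boundary. They conclude that the iterates converge to an $\epsilon$-KKT point, at a rate that is finite, linear or sublinear according to an undetermined Kurdyka--{\L}ojasiewicz (K{\L}) exponent. The limiting constraint residual is a fixed positive multiple of the limiting multiplier, so the limit is perfectly private only when the privacy multiplier vanishes.

General proximal methods~\cite{abs} can preserve feasibility, and there is recent progress on convergence of iterates in Bregman geometries~\cite{chenso}. For nonconvex objectives these analyses address stationarity. Here stationarity gives no lower bound on utility. Every positive mechanism that ignores $X$ minimizes both $I(X;U)$ and $I(U;Y)$, and is therefore an exact KKT point with utility zero.

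On the negative side, Bruno and Vaccaro~\cite{bv} proved that the ordinary IB is NP-hard, even with an inverse-polynomial additive error. In their reduction $Y$ ranges over the vertices of a graph. It therefore does not cover a large source with small utility and sensitive alphabets, and it does not address the cost of the privacy constraint.

Our proofs use several known ideas. The exponential form of IB encoders appears in~\cite{tishby}, and the bit complexity of maximum-entropy parameters is studied in~\cite{sv}. Rational approximation with geometrically spaced nodes goes back to Newman~\cite{newman}. Generating columns by the ellipsoid method with approximate separation follows Karmarkar and Karp~\cite{kk}. Encoding discrete choices at different scales inside a single square is the idea behind the hardness results of~\cite{pv,matsui}.

\subsection{Contributions}
Let $N$ be the input length, let $m=|\mathcal U|$, and let $\nu\le\min\{|\mathcal X|,|\mathcal Y|+|\mathcal S|-1\}$ be the rank defined in~\eqref{eq:rank}.
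\begin{itemize}
\item For the problem treated in~\cite{zas}, we replace approximate stationarity by global optimality and approximate privacy by exact privacy, with no positivity assumption. The error after $k$ steps is at most $2^{-k}$, and these steps cost $(N+k)^{O(m\nu)}$ bit operations (Theorem~\ref{thm:global}).
\item We prove an error bound valid up to the boundary. It shows that the whole sequence converges linearly on every instance, including those with degenerate or nonisolated minimizers (Theorem~\ref{thm:iterates}).
\item We solve the rate-constrained problem directly, meeting both constraints exactly. For an unrestricted representation alphabet the cost is $(N+\log(1/\epsilon))^{O(\nu)}$ (Theorem~\ref{thm:rate}). To our knowledge this is new even for the ordinary IB with binary $Y$.
\item We show that privacy makes the problem NP-hard for binary $Y$ and $U$, and that the linear dependence of our exponents on $\nu$ is optimal under the exponential time hypothesis (Theorem~\ref{thm:hard}).
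\end{itemize}
These guarantees concern a new algorithm, not the ADMM of~\cite{zas}. Its subproblems use a decision procedure for polynomial inequalities, and we make no claim about its practical speed.

\subsection{Organization}
Sections~\ref{sec:pre} and~\ref{sec:prob} fix the tools and the problem. Section~\ref{sec:alg} describes the method, and Sections~\ref{sec:conv} and~\ref{sec:iter} analyze its values and its iterates. Section~\ref{sec:active} treats the rate constraint, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:end} lists open questions. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Alphabets are finite, logarithms are natural, and channels are column-stochastic matrices. The simplex on $\mathcal X$ is $\Delta_{\mathcal X}$, and $D(\cdot\|\cdot)$ is relative entropy. The norm $\|\cdot\|$ is Euclidean, with matrices read as vectors. The function $\iota_{\mathcal C}$ equals $0$ on $\mathcal C$ and $+\infty$ elsewhere. Running times count bit operations. Symbols introduced in an appendix are local to it.

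Put $h(t)=t\log t$ and $h(0)=0$. Since $\int_0^1h'(t)^2dt=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:holder}
|h(s)-h(t)|\le|s-t|^{1/2},\qquad s,t\in[0,1].
\end{equation}

\subsection{Definitions}
Let $\Delta\subset\mathbb R^J$ be a product of probability simplices. Write $i\sim j$ when two coordinates belong to the same factor.

\begin{definition}[Entropic function]
A function on $\Delta$ is entropic if it is given as $P(\z)+\sum_ic_ih(\ell_i(\z))$, where $P$ has degree at most two, the linear forms $\ell_i$ map $\Delta$ into $[0,1]$, and all coefficients are rational.
\end{definition}

\begin{definition}[Softmax program]
Given rational affine forms $a_1,\dots,a_J$ on $\mathbb R^d$, $d\ge1$, let $\sigma_i(\bt)=e^{a_i(\bt)}/\sum_{j\sim i}e^{a_j(\bt)}$. A softmax program of dimension $d$ is
\[
v^\star=\min\{E_0(\sigma(\bt)):\ E_1(\sigma(\bt))\le0,\ E_2(\sigma(\bt))\le0,\ \|\bt\|_\infty\le B\},
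\]
where the $E_i$ are entropic and the integer $B$ is written in binary. A $\delta$-solution is a rational $\hat\z\in\Delta$ with $E_0(\hat\z)\le v^\star+\delta$ and $E_1(\hat\z),E_2(\hat\z)\le\delta$.
\end{definition}

\begin{definition}[Exponential time hypothesis~\cite{ipz}]
The hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $r$ variables cannot be decided in time $O(2^{cr})$.
\end{definition}

We use four published results.

\begin{fact}[{\cite[Theorem~1.1]{renegar}}]\label{f:etr}
Solvability in $\mathbb R^d$ of $s$ polynomial equations and strict or weak inequalities, of degree at most $g\ge2$ and with $b$-bit integer coefficients, is decidable in time $b^{O(1)}(sg)^{O(d)}$.
\end{fact}

\begin{fact}[{\cite[Corollary~2.6.7]{bcr}}]\label{f:loj}
If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\alpha$ for some $C,\alpha>0$.
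\end{fact}

\begin{fact}[{\cite[Corollary~9]{bdls}, \cite{wilkie}}]\label{f:sard}
A lower semicontinuous function $f$ definable in the real exponential field takes finitely many values on $\{\z:\mathbf 0\in\partial f(\z)\}$, where $\partial$ is the limiting subdifferential.
\end{fact}

\begin{fact}[{\cite[Section~3.2]{gls}}]\label{f:ell}
Start the ellipsoid method from a ball of radius $\varrho$ in $\mathbb R^d$. Suppose each query point is answered by a rational half-space excluding it. After a number of queries polynomial in $d$, $\log\varrho$ and $\log(1/v)$, the points of the ball lying in all these half-spaces have volume less than $v$. The query points are rational of polynomial length, and the work per query is polynomial.
\end{fact}

\section{Problem Formulation}\label{sec:prob}
The input is a rational distribution $P_{SXY}$. After deleting unused letters, its three marginals are positive; joint probabilities may vanish. Put $n=|\mathcal X|$, $\p=\p_X$, $\mathbf W=\mathbf P_{Y|X}$ and $\mathbf V=\mathbf P_{S|X}$.

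Let $\mathcal Q$ be the set of mechanisms $\z=\mathbf P_{U|X}$ with $m\ge2$ outputs, used under the Markov chain $(S,Y)\to X\to U$. Write $I_X(\z)=I(X;U)$ and $I_Y(\z)=I(U;Y)$, and let $\mathcal Z=\{\z\in\mathcal Q:I(S;U)=0\}$. For a rational $R>0$ or $\beta>0$, the two problems of~\cite{zas} are
\begin{align}
G_m(R)&=\max\{I_Y(\z):\z\in\mathcal Z,\ I_X(\z)\le R\},\tag{P1}\label{P1}\\
L^\star&=\min\{L(\z):\z\in\mathcal Z\},\qquad L=I_X-\beta I_Y.\tag{P2}\label{P2}
\end{align}
Let $\mathcal Z^\star$ be the set of minimizers of~\eqref{P2}, and let $G(R)=\sup_mG_m(R)$. The input length $N$ counts the bits of the data, plus $m$ when $m$ is prescribed. The functions $I_X$, $I_Y$ and $L$ are entropic. In particular,
\begin{equation}\label{eq:L}
L(\z)=\sum_{x,u}p(x)h(z(u|x))+(\beta-1)\sum_uh(p(u))-\beta\sum_{y,u}p(y)h(p(u|y)).
\end{equation}

A mechanism is private exactly when each of its rows belongs to the subspace
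\[
\Big\{\mathbf v\in\mathbb R^n:\sum_x\big(p(x|s)-p(x)\big)v(x)=0\ \text{for all }s\Big\}.
\]
Let $\Pi$ project every row orthogonally onto this subspace, and put $r(\z)=\|\z-\Pi\z\|$. Define
\begin{equation}\label{eq:rank}
\nu=\operatorname{rank}\begin{bmatrix}\mathbf W\\ \mathbf V\end{bmatrix},
\end{equation}
and choose rows $t_1,\dots,t_\nu\in[0,1]^n$ of this matrix that span its row space. The moments of a mechanism are
\[
(\mathbf M\z)_{uj}=\sum_xp(x)t_j(x)z(u|x)\in[0,1].
\]
The probabilities $p(u)$, $p(u|y)$ and $p(u|s)$ are linear functions of $\mathbf M\z$. Hence so is $\z-\Pi\z$.

All these linear maps are computable by Gaussian elimination. We can therefore compute, in polynomial time, a power of two $K\ge8$ that bounds their norms, the alphabet sizes, the reciprocals of the marginal probabilities of $S,X,Y$, and either $\beta$ or $R+1/R$. Note that $\log K=N^{O(1)}$.

We write $a\lesssim b$ when $a\le K^cb$ for an absolute constant $c$. A power of two $\eta$ is \emph{admissible} if $\eta\le K^{-c_0}$. The absolute integer $c_0\ge3$ is chosen so large that $a\lesssim\eta^{j+1}$ implies $a\le\eta^j$ in each of the finitely many estimates below. By~\eqref{eq:holder}, for $\z,\z'\in\mathcal Q$,
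\begin{equation}\label{eq:cont}
\begin{aligned}
|F(\z)-F(\z')|&\lesssim\|\z-\z'\|^{1/2}&&\text{for }F\in\{I_X,I_Y,L\},\\
|F(\z)-F(\z')|&\lesssim\|\mathbf M\z-\mathbf M\z'\|^{1/2}&&\text{for }F\in\{H(U),I_Y\}.
\end{aligned}
\end{equation}

\section{Proposed Approach}\label{sec:alg}
Privacy, utility and $H(U)$ depend only on the $m\nu$ moments. Once these are fixed, the best mechanism maximizes $H(U|X)$. This suggests searching the family
\[
z_{\bt}(u|x)=\frac{\exp\sum_j\theta_{uj}t_j(x)}{\sum_{u'}\exp\sum_j\theta_{u'j}t_j(x)},\qquad\bt\in\mathbb R^{m\nu},
\]
whose dimension does not grow with $n$ when $\mathcal Y$ and $\mathcal S$ are fixed. Large parameters are allowed, so that boundary solutions can be approximated.

A small privacy residual is removed by the correction
\[
\mathcal R_a(\z)=\frac{\Pi\z+a\mathbf 1_m\mathbf 1_n^\top}{1+ma}.
\]
The subspace above contains $\mathbf 1_n$, so the columns of $\Pi\z$ sum to one for $\z\in\mathcal Q$. If $r(\z)\le a$, the entries of $\Pi\z$ are at least $-a$. Consequently,
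\begin{equation}\label{eq:repair}
\z\in\mathcal Q,\ r(\z)\le a\quad\Longrightarrow\quad\mathcal R_a(\z)\in\mathcal Z,\quad\|\mathcal R_a(\z)-\z\|_\infty\le ma.
\end{equation}

Finally, a proximal term prevents the iterates from jumping between minimizers. Its weight decreases geometrically, but more slowly than the subproblem error. These ingredients give Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Proximal Softmax Method for~\eqref{P2}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Any rational $\z^0\in\mathcal Z$, counted in $N$; for example, the uniform mechanism.
\FOR{$k=1,2,\dots$}
\STATE Set $\gamma_k=2^{-k}/(4n)$ and $\eta_k=4^{-k}K^{-c_0}$.
\STATE Use Proposition~\ref{prop:solve} to compute an $\eta_k^8$-solution $\hat\z^k$ of
\[
\min\big\{L(\z_{\bt})+\gamma_k\|\z_{\bt}-\z^{k-1}\|^2:\ r(\z_{\bt})^2-\eta_k^8\le0,\ \|\bt\|_\infty\le\eta_k^{-16}\big\}.
\]
\STATE Set $\z^k=\mathcal R_{2\eta_k^4}(\hat\z^k)$.
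\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We begin with two auxiliary results. The first shows that the search family is rich enough.

\begin{proposition}\label{prop:approx}
Let $\eta$ be admissible and $\z\in\mathcal Z$. There is $\bt$ with $\|\bt\|_\infty\le\eta^{-16}$ such that
\[
r(\z_{\bt})\le\eta^4,\qquad I_X(\z_{\bt})\le I_X(\z)+\eta,\qquad I_Y(\z_{\bt})\ge I_Y(\z)-\eta.
\]
If $\z\in\mathcal Z^\star$, then also $L(\z_{\bt})\le L^\star+\eta$ and $\|\z_{\bt}-\z\|\le\eta$.
\end{proposition}
The mechanism $\z$ may have zero entries or unused outputs. Appendix~\ref{app:approx} contains the proof.

\begin{proposition}\label{prop:solve}
For a feasible softmax program of dimension $d$ and encoding length $N_1$, a $2^{-b}$-solution can be computed in time $(N_1+b)^{O(d)}$. Its entries are dyadic with $O(b+\log(JA))$ bits, where $A\ge2$ bounds the sum of the absolute values of all coefficients in $E_0,E_1,E_2$.
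\end{proposition}
Both the accuracy and the radius of the parameter box enter through their logarithms. See Appendix~\ref{app:solve}.

Together, the propositions allow each step to be compared with the nearest global minimizer.

\begin{lemma}[Comparison inequality]\label{lem:comp}
Algorithm~\ref{alg} is well defined. For every $k\ge1$, we have $\z^k\in\mathcal Z$ and
\begin{equation}\label{eq:comp}
L(\z^k)+\gamma_k\|\z^k-\z^{k-1}\|^2\le L^\star+\gamma_k\dist(\z^{k-1},\mathcal Z^\star)^2+5\eta_k.
\end{equation}
\end{lemma}

\begin{theorem}[Global optimality with exact privacy]\label{thm:global}
For every rational source, rational $\beta>0$ and $m\ge2$, every iterate of Algorithm~\ref{alg} has $I(S;U)=0$, and
\[
0\le L(\z^k)-L^\star\le2^{-k},\qquad k\ge1.
\]
The first $k$ iterates are computed in time $(N+k)^{O(m\nu)}$.
\end{theorem}
Both statements are proved in Appendix~\ref{app:global}. The time bound includes the solution of all subproblems.

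\section{Convergence Rate Analysis}\label{sec:iter}
To pass from values to mechanisms, we need an error bound of power type. Definability in the real exponential field does not supply one, as the function $e^{-1/t}$ shows. Nor is $L$ analytic at the boundary. We use instead that the exponentials of its derivatives along each face are semialgebraic.

\begin{lemma}[Error bound up to the boundary]\label{lem:eb}
For every instance of~\eqref{P2}, there are $C>0$ and $\alpha\in(0,1/2]$ such that
\[
\dist(\z,\mathcal Z^\star)\le C\big(L(\z)-L^\star\big)^\alpha,\qquad\z\in\mathcal Z.
\]
\end{lemma}

\begin{theorem}[Linear convergence of the whole sequence]\label{thm:iterates}
The sequence of Algorithm~\ref{alg} has finite length and converges to a global minimizer $\z^\star$ of~\eqref{P2}. With $\alpha$ as in Lemma~\ref{lem:eb}, there is $C'>0$ such that
\[
\|\z^k-\z^\star\|\le C'2^{-\alpha k},\qquad k\ge1.
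\]
\end{theorem}
Appendix~\ref{app:eb} proves the lemma and the theorem.

\begin{remark}
The constants $C'$ and $\alpha$ depend on the instance, but no sublinear case arises. The limit satisfies $\mathbf 0\in\partial(L+\iota_{\mathcal Z})(\z^\star)$. If its entries are positive, the multiplier rule for linear constraints gives the KKT conditions of~\cite{zas} with $\epsilon=0$.
\end{remark}

\section{Active-Rate Analysis}\label{sec:active}
A minimizer of~\eqref{P2} need not meet a prescribed rate budget. We therefore treat~\eqref{P1} directly.

\begin{theorem}[Global solution of the rate-constrained problem]\label{thm:rate}
Given a rational source, a rational $R>0$ and $\epsilon=2^{-k}$, one can compute a rational mechanism with $I(S;U)=0$ and $I(X;U)\le R$ that satisfies either of the following.
\begin{enumerate}
\item[(i)] It has $m$ outputs and $I(U;Y)\ge G_m(R)-\epsilon$. The time is $(N+k)^{O(m\nu)}$.
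\item[(ii)] It has at most $n+1$ outputs and $I(U;Y)\ge G(R)-\epsilon$. The time is $(N+k)^{O(\nu)}$.
\end{enumerate}
\end{theorem}
Part~(ii) removes $m$ from the exponent by generating one posterior at a time. The details are in Appendix~\ref{app:rate}. Taking $S$ constant gives the following complement to~\cite{bv}.

\begin{corollary}[Ordinary IB]\label{cor:ib}
For fixed $|\mathcal Y|$, or fixed rank of $\mathbf P_{Y|X}$, the ordinary IB at a rational rate $R>0$ can be solved to additive error $\epsilon$ in time polynomial in $N$ and $\log(1/\epsilon)$.
\end{corollary}

\section{Complexity Lower Bounds}\label{sec:lower}
The privacy constraints are linear, so one might expect $|\mathcal S|$ to be removable from the exponent. The next theorem rules this out.

\begin{theorem}[Cost of perfect privacy]\label{thm:hard}
Let $|\mathcal Y|=2$, and let the representation alphabet have any fixed size $m\ge2$ or be unrestricted. Consider computing, to additive error $\epsilon$, the value of~\eqref{P1} with an active rate constraint, or the value of~\eqref{P2} with $131<\beta<132$. For either task the following hold.
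\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no algorithm runs in time polynomial in $N+\log(1/\epsilon)$.
\item[(ii)] Under ETH, there is $c>0$ such that, for every sufficiently large integer $s$, no algorithm runs in time $O((N+\log(1/\epsilon))^{cs})$ on all sources with $|\mathcal S|\le s$.
\end{enumerate}
\end{theorem}
The reduction occupies Appendix~\ref{app:hard}. By Corollary~\ref{cor:ib}, the hardness of computing $G(R)$ is caused by the privacy constraint. Since $\nu\le s+1$, the exponent in Theorem~\ref{thm:rate}(ii) is optimal up to a constant factor under ETH. So are those in Theorems~\ref{thm:global} and~\ref{thm:rate}(i) for fixed $m$. The gap in part~(i) is exponentially small, so that part does not exclude running times polynomial in $1/\epsilon$.

\section{Conclusion}\label{sec:end}
The information bottleneck under perfect privacy admits exactly private iterates that converge linearly to a global optimum, with no positivity or nondegeneracy condition. For bounded utility and sensitive alphabets, each point of the optimal rate--utility curve can be computed in time polynomial in the source size and the number of digits. It remains open to bound the exponent $\alpha$ explicitly, and to obtain the same guarantees with subproblem solvers suited to numerical use.

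\appendices
\section{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
Let $\Psi(\z)=\sum_{x,u}p(x)h(z(u|x))\in[-\log m,0]$, so that $I_X=\Psi+H(U)$. Let $\z'$ minimize
\[
\Psi(\cdot)+\frac{\|\mathbf M(\cdot-\z)\|^2}{2\eta^{16}}
\]
over $\mathcal Q$. Since $h'(0+)=-\infty$, all entries of $\z'$ are positive. Stationarity within column $x$, divided by $p(x)$, says that $\log z'(u|x)-\sum_j\theta_{uj}t_j(x)$ does not depend on $u$, where $\bt=\eta^{-16}\mathbf M(\z-\z')$. Thus $\z'=\z_{\bt}$ and $\|\bt\|_\infty\le\eta^{-16}$.

Because $h''\ge1$ on $(0,1]$, the minimized function is strongly convex with modulus $1/K$. Comparison with $\z$ gives
\begin{equation}\label{eq:strong}
\Psi(\z')+\frac{\|\mathbf M(\z'-\z)\|^2}{2\eta^{16}}+\frac{\|\z'-\z\|^2}{2K}\le\Psi(\z).
\end{equation}
Hence $\|\mathbf M(\z'-\z)\|\lesssim\eta^8$. Since $r(\z)=0$, we get $r(\z')\lesssim\eta^8$. By~\eqref{eq:cont}, both $H(U)$ and $I_Y$ change by $\lesssim\eta^4$. Together with $\Psi(\z')\le\Psi(\z)$, this proves the first three bounds.

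Now let $\z\in\mathcal Z^\star$. The same estimates and~\eqref{eq:strong} yield
\[
L(\z')-L^\star+\frac{\|\z'-\z\|^2}{2K}\lesssim\eta^4.
\]
On the other hand, \eqref{eq:repair} with $a=r(\z')$ gives a point of $\mathcal Z$ at distance $\lesssim\eta^8$ from $\z'$. So $L^\star-L(\z')\lesssim\eta^4$ by~\eqref{eq:cont}. It follows that $\|\z'-\z\|\lesssim\eta^2$, and admissibility gives the last two bounds.\hfill$\square$

\section{Proof of Proposition~\ref{prop:solve}}\label{app:solve}
Put $\delta=2^{-b}$. By~\eqref{eq:holder}, each $E_i$ satisfies $|E_i(\z)-E_i(\z')|\le3A^2\|\z-\z'\|_\infty^{1/2}$ on $\Delta$. Choose an integer $T=O(b+\log(JA))$ such that
\begin{equation}\label{eq:T}
A(T+2)2^{-T}+3A^2\big((J+1)2^{-T}\big)^{1/2}\le\delta/8.
\end{equation}

\paragraph{Approximation of the entropy}
Let $\Lambda(s)=\sum_{i=1}^Ts^i/i$. On $[0,1/2]$ it differs from $-\log(1-s)$ by at most $2^{-T}$. Define
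\[
\hat h(t)=t\Bigg[\Lambda\Big(\frac t{1+t}\Big)-\sum_{j=0}^{T-1}\Lambda\Big(\frac{2^{-j-1}}{t+2^{-j}}\Big)\Bigg].
\]
For $t\in[0,1]$ all arguments of $\Lambda$ lie in $[0,1/2]$. With $-\log(1-s)$ in place of $\Lambda(s)$, the bracket telescopes to $\log(t+2^{-T})$. Since $0\le t\log(t+2^{-T})-h(t)\le2^{-T}$, we obtain
\[
|\hat h-h|\le(T+2)2^{-T}\quad\text{on }[0,1].
\]
The function $\hat h$ is rational of degree $O(T^2)$, with a denominator that is positive on $[0,1]$.

\paragraph{Approximation of the softmax}
Partition $\mathbb R^d$ into cells according to the signs, including zero, of $a_j-a_i$ and $a_j-a_i+T$ for $i\sim j$. An arrangement of $O(J^2)$ hyperplanes has $(2J)^{O(d)}$ nonempty cells. They can be listed by adding one hyperplane at a time and solving linear programs.

Fix a cell. Each factor of $\Delta$ has an index $i$ whose form $a_i$ is largest throughout the cell. For $j\sim i$, replace $e^{a_j-a_i}$ by zero if $a_j-a_i<-T$ on the cell. Otherwise replace it by the Taylor polynomial of degree $8T$. On $[-T,0]$ this polynomial is at least the exponential, since its degree is even, and the error is at most
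\[
\frac{T^{8T+1}}{(8T+1)!}\le(e/8)^{8T}\le2^{-T}.
\]
All replacements are nonnegative, and the one for $j=i$ equals one. Normalizing within each factor gives a rational map $\hat\sigma$ from the cell into $\Delta$ with $\|\hat\sigma-\sigma\|_\infty\le(J+1)2^{-T}$.

Let $\hat E_i(\bt)$ be obtained from $E_i(\sigma(\bt))$ by substituting $\hat h$ and $\hat\sigma$. By~\eqref{eq:T}, $|\hat E_i-E_i\circ\sigma|\le\delta/8$ on the cell. Moreover, $\hat E_i$ is a quotient of integer polynomials whose denominator is positive there. Their degrees are polynomial in $N_1+b$. So are their coefficient lengths, because each product has polynomially many factors and the $\ell_1$ norm of coefficients is submultiplicative. They can be expanded in time $(N_1+b)^{O(d)}$.

\paragraph{Search}
For a rational $v$ and a box contained in $[-B,B]^d$, consider the statement:
\[
\text{some cell contains a point of the box with }\hat E_0\le v\text{ and }\hat E_1,\hat E_2\le\delta/8.
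\]
For data of polynomial length, Fact~\ref{f:etr} decides it in time $(N_1+b)^{O(d)}$. For the full box it is false at $v=-3A$ and true whenever $v\ge v^\star+\delta/8$. Bisection on $[-3A,3A]$ therefore finds $v\le v^\star+\delta/4$ for which it is true.

Keep this $v$. Repeatedly halve the box along a longest side, retaining a half for which the statement holds. After polynomially many steps, each $a_i$ varies by at most $2^{-T}$ on the box, and hence so does each $\sigma_i$. Evaluate $\sigma$ at the center, after subtracting the largest $a_i$ in each factor. Round the result to a point $\hat\z\in\Delta$ with $O(T)$-bit dyadic entries and error at most $J2^{-T}$.

The box contains a witness $\bt$ for the statement, and $\|\hat\z-\sigma(\bt)\|_\infty\le(J+1)2^{-T}$. Thus $|E_i(\hat\z)-\hat E_i(\bt)|\le\delta/4$, and $\hat\z$ is a $\delta$-solution.\hfill$\square$

\section{Proofs of Lemma~\ref{lem:comp} and Theorem~\ref{thm:global}}\label{app:global}
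The squared diameter of $\mathcal Q$ is at most $2n$, so $\gamma_k\|\cdot-\z^{k-1}\|^2$ is $1$-Lipschitz on $\mathcal Q$. Apply Proposition~\ref{prop:approx} with $\eta=\eta_k$ to a point of $\mathcal Z^\star$ nearest to $\z^{k-1}$. It shows that the $k$th subproblem is feasible, with value at most
\[
L^\star+\gamma_k\dist(\z^{k-1},\mathcal Z^\star)^2+2\eta_k.
\]
The objective at $\hat\z^k$ exceeds this bound by at most $\eta_k$, and $r(\hat\z^k)^2\le2\eta_k^8$. By~\eqref{eq:repair}, $\z^k\in\mathcal Z$ and $\|\z^k-\hat\z^k\|\lesssim\eta_k^4$. The correction therefore changes each of $L$ and the proximal term by at most $\eta_k$. This proves~\eqref{eq:comp}.

Since $K^{c_0}\ge64n$, we have
\begin{equation}\label{eq:sched}
5\eta_k\le2^{-k}\gamma_k.
\end{equation}
Hence $L(\z^k)-L^\star\le(2n+1)\gamma_k\le2^{-k}$.

In every subproblem the coefficient bound of Proposition~\ref{prop:solve} satisfies $A\lesssim1$. The entries of $\hat\z^k$ thus have $O(k+\log K)$ bits, regardless of the length of $\z^{k-1}$. So $\z^k$ and the next subproblem have length $(N+k)^{O(1)}$. Proposition~\ref{prop:solve} with $d=m\nu$ gives the time bound.\hfill$\square$

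\section{Proofs of Lemma~\ref{lem:eb} and Theorem~\ref{thm:iterates}}\label{app:eb}
\paragraph{A semialgebraic set of critical points}
Write~\eqref{eq:L} as $L=\sum_ic_ih(\ell_i)$, with rational $c_i$ and rational linear forms $\ell_i\ge0$ on $\mathcal Z$. Let $F$ be a nonempty face of the rational polytope $\mathcal Z$, possibly $\mathcal Z$ itself, and let $F^\circ$ be its relative interior. Each $\ell_i$ either vanishes on $F$ or is positive on $F^\circ$.

Choose a rational basis $(\mathbf v_j)$ of the directions of $F$. On $F^\circ$, define
\[
g_j(\z)=\exp\big(\partial_{\mathbf v_j}L(\z)\big)=\prod_{i:\,\ell_i|_F\ne0}\big(e\,\ell_i(\z)\big)^{c_i\ell_i(\mathbf v_j)}.
\]
The exponents are rational, so $\mathbf g=(g_j)$ is semialgebraic. For a vertex, $\mathbf g$ is the empty tuple. Put
\[
\Gamma_F=\operatorname{cl}\big\{(\z,\mathbf g(\z)):\z\in F^\circ,\ \|\mathbf g(\z)-\mathbf 1\|\le1/2\big\},\qquad
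\Sigma=\bigcup_F\{\z:(\z,\mathbf 1)\in\Gamma_F\}.
\]
These sets are compact and semialgebraic. Every minimizer lies in some $F^\circ$ and has zero derivative along $F$, so $\mathcal Z^\star\subseteq\Sigma$.

On $\Gamma_F$, the function $\dist(\z,\Sigma)$ vanishes wherever $\|\mathbf g-\mathbf 1\|$ does. There are finitely many faces, so Fact~\ref{f:loj} gives $C_1>0$ and $\alpha_1\in(0,1]$ such that
\begin{equation}\label{eq:loj}
\dist(\z,\Sigma)\le C_1\|\mathbf g-\mathbf 1\|^{\alpha_1}\quad\text{for all }F\text{ and all }(\z,\mathbf g)\in\Gamma_F.
\end{equation}

At a point of $F^\circ$, the gradient of $L$ along $F$ is a regular subgradient of $L+\iota_F$. If $(\z,\mathbf 1)\in\Gamma_F$, these gradients tend to zero along a sequence converging to $\z$. As $L$ is continuous, $\mathbf 0\in\partial(L+\iota_F)(\z)$. By Fact~\ref{f:sard}, $L$ takes finitely many values on $\Sigma$. Hence, for some $\zeta>0$,
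\begin{equation}\label{eq:sep}
L\ge L^\star+\zeta\quad\text{on }\Sigma\setminus\mathcal Z^\star.
\end{equation}

\paragraph{The error bound}
Let $\z\in\mathcal Z$ and $\varepsilon=L(\z)-L^\star$. Choose a minimizer $\z'$ of $L+\|\cdot-\z\|^2$ over $\mathcal Z$. Then $\|\z'-\z\|\le\sqrt\varepsilon$. On the face with $\z'\in F^\circ$, stationarity gives $|\partial_{\mathbf v_j}L(\z')|\le2\|\mathbf v_j\|\sqrt\varepsilon$. Therefore $\|\mathbf g(\z')-\mathbf 1\|=O(\sqrt\varepsilon)$, uniformly in $\z$.

For small $\varepsilon$, \eqref{eq:loj} applies to $\z'$ and yields $\dist(\z,\Sigma)=O(\varepsilon^{\alpha_1/2})$. By uniform continuity of $L$ and~\eqref{eq:sep}, a point of $\Sigma$ nearest to $\z$ belongs to $\mathcal Z^\star$ once $\varepsilon$ is small enough. This proves the lemma for small $\varepsilon$, with $\alpha=\alpha_1/2$. Enlarging $C$ covers the remaining points, because $\mathcal Z$ is bounded.

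\paragraph{The iterates}
By~\eqref{eq:comp}, \eqref{eq:sched} and $L(\z^{k+1})\ge L^\star$,
\[
\|\z^{k+1}-\z^k\|^2\le\dist(\z^k,\mathcal Z^\star)^2+2^{-k-1}.
\]
Theorem~\ref{thm:global} and Lemma~\ref{lem:eb} give $\|\z^{k+1}-\z^k\|\le(C+1)2^{-\alpha k}$ for $k\ge1$. Summing the geometric tail proves finite length and the stated rate. The limit lies in $\mathcal Z$ and has value $L^\star$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\paragraph{Prescribed alphabet}
For admissible $\eta$, compute an $\eta^8$-solution of
\[
\min\big\{-I_Y(\z_{\bt}):\ I_X(\z_{\bt})-R-\eta\le0,\ r(\z_{\bt})^2-\eta^8\le0,\ \|\bt\|_\infty\le\eta^{-16}\big\},
\]
and apply $\mathcal R_{2\eta^4}$. By Proposition~\ref{prop:approx}, \eqref{eq:cont} and~\eqref{eq:repair}, the result is private, with $I_X\le R+3\eta$ and $I_Y\ge G_m(R)-3\eta$.

Mix it with the uniform mechanism, giving the latter weight $t=3\eta/R\le1$. Privacy is preserved. By convexity, the rate becomes at most $(1-t)(R+3\eta)\le R$. The utility changes by $\lesssim\eta^{1/2}$. Taking $\eta=(\epsilon/K)^c$ for a large absolute integer $c$ proves~(i).

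\paragraph{Posteriors}
For~(ii), let
\[
\mathcal P=\{\q\in\Delta_{\mathcal X}:\mathbf V\q=\mathbf V\p\},\qquad D_X(\q)=D(\q\|\p),\qquad D_Y(\q)=D(\mathbf W\q\|\mathbf W\p).
\]
As in~\cite{ww,rassouli}, private mechanisms correspond to convex combinations $\p=\sum_u\mu_u\q_u$ with $\q_u\in\mathcal P$, through $z(u|x)=\mu_uq_u(x)/p(x)$. Their rate is $\sum_u\mu_uD_X(\q_u)$ and their utility is $\sum_u\mu_uD_Y(\q_u)$.

Choose a rational basis $\mathbf e_1,\dots,\mathbf e_d$ of $\ker\mathbf V$, where $d\le n-1$, scaled so that $\p\pm\mathbf e_i\in\mathcal P$. Let $\mathbf w$ be a rational linear map with $\mathbf w(\p+\sum_iw_i\mathbf e_i)=(w_i)$. Let $\Pi'$ be the orthogonal projection onto $\p+\ker\mathbf V$, and let $\mathbf T$ have rows $t_j$. Both $\mathbf W\q$ and $\q-\Pi'\q$ are affine functions of $\mathbf T\q$. Enlarge $K$ to bound the norms of these maps, and so that $\|\mathbf w(\q)\|_1\le K$ on $\Delta_{\mathcal X}$. Fix a power of two $\delta\in(0,1)$.

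\paragraph{Finding one posterior}
Let $0\le\kappa\le3K^3$ and $\|\bl\|_\infty\le3K^3$ be rational of polynomial length. We claim that a rational $\q\in\mathcal P$ minimizing
\[
\phi(\q)=\kappa D_X(\q)-D_Y(\q)+\langle\bl,\mathbf w(\q)\rangle
\]
over $\mathcal P$ to within $\delta$ can be found in time $(N+\log(1/\delta))^{O(\nu)}$.

Take an admissible $\eta$. Replace $\kappa$ by $\kappa'=\kappa+\eta$, and replace $\log p(x)$ and $\log p(y)$ by rationals within $\eta$. This gives an entropic function
\[
E(\q)=\kappa'\Psi(\q)-\sum_yh((\mathbf W\q)_y),\qquad\Psi(\q)=\sum_xh(q(x))+\langle\mathbf c,\q\rangle/\kappa',
\]
with $\|\mathbf c\|\lesssim1$ and $|E-\phi|\lesssim\eta$. Let $\q^\star$ minimize $E$ on $\mathcal P$. Let $\q'$ minimize $\Psi+\|\mathbf T(\cdot-\q^\star)\|^2/(2\eta^{17})$ on $\Delta_{\mathcal X}$. As in Appendix~\ref{app:approx}, $\Psi(\q')\le\Psi(\q^\star)$ and
\begin{equation}\label{eq:post}
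q'(x)\propto\exp\Big(-c_x/\kappa'+\sum_j\theta_jt_j(x)\Big),\qquad\|\bt\|_\infty\le\eta^{-17}.
\end{equation}
The oscillation of $\Psi$ is $\lesssim1/\eta$, so $\|\mathbf T(\q'-\q^\star)\|\lesssim\eta^8$. Hence $\|\q'-\Pi'\q'\|\le\eta^4$ and $E(\q')\le E(\q^\star)+\eta$.

Now minimize $E$ over the $\nu$-dimensional family~\eqref{eq:post}, subject to $\|\q-\Pi'\q\|^2\le\eta^8$. Let $\hat\q$ be the $\eta^8$-solution from Proposition~\ref{prop:solve}. With $t=2K\eta^4$, the point $\q=(\Pi'\hat\q+t\p)/(1+t)$ belongs to $\mathcal P$ and satisfies $\|\q-\hat\q\|\lesssim\eta^4$. Thus $\phi(\q)-\min_{\mathcal P}\phi\lesssim\eta$. The claim follows with $\eta=\delta K^{-c}$ for a large absolute integer $c$.

\paragraph{Finite linear programs}
A column is a rational triple $(\q,a,b)$ with
\[
\q\in\mathcal P,\qquad0\le a-D_X(\q)\le\delta,\qquad0\le D_Y(\q)-b\le\delta.
\]
In particular, $0\le a\le K$ and $-1\le b\le K$. We maintain a set $\mathcal C$ of columns. It initially contains $(\p,0,0)$ and columns for $\p\pm\mathbf e_i$. Define
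\[
v(\mathcal C)=\max\Big\{\sum_u\mu_ub_u:\ \mu\ge0,\ \sum_u\mu_u=1,\ \sum_u\mu_u\mathbf w(\q_u)=\mathbf 0,\ \sum_u\mu_ua_u\le R\Big\}.
\]
A basic optimal solution has at most $d+2\le n+1$ positive weights. It gives a rational private mechanism with rate at most $R$ and utility at least $v(\mathcal C)$.

The dual program minimizes $\lambda_0+\kappa R$ subject to $\kappa\ge0$ and
\begin{equation}\label{eq:dual}
\lambda_0+\langle\bl,\mathbf w(\q)\rangle+\kappa a\ge b,\qquad(\q,a,b)\in\mathcal C.
\end{equation}
Its value lies in $[0,K]$. The column $(\p,0,0)$ forces $\lambda_0\ge0$, so an optimal solution has $\lambda_0\le K$ and $\kappa\le K^2$. The columns for $\p\pm\mathbf e_i$ then give $\|\bl\|_\infty\le2K^3$.

\paragraph{Generating columns}
To test a number $v\in[0,K]$, run the ellipsoid method from a ball containing $[-3K^3,3K^3]^{d+2}$. If the query $(\lambda_0,\bl,\kappa)$ violates a bound of this cube, or $\kappa\ge0$, or $\lambda_0+\kappa R\le v$, return the violated inequality. Otherwise minimize $\phi$ to within $\delta$ and form a column. If this column violates~\eqref{eq:dual}, add it to $\mathcal C$ and return its inequality. If it does not, stop and \emph{accept} $v$. Stop and \emph{reject} $v$ when Fact~\ref{f:ell} guarantees volume less than $\delta^{d+2}$.

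On acceptance, $\lambda_0+\phi\ge-(2+\kappa)\delta$ throughout $\mathcal P$. Averaging over the posteriors of any feasible mechanism gives
\[
G(R)\le v+4K^3\delta.
\]

On rejection, $v(\mathcal C)>v-3K\delta$. Suppose otherwise, and take an optimal dual solution. Increase $\lambda_0$ by $K\delta$, and then add any vector of $[0,\delta]^{d+2}$. Since $\|\mathbf w(\q)\|_1\le K$ and $a\ge0$, all inequalities~\eqref{eq:dual} still hold. The objective increases by at most $(K+1+R)\delta\le3K\delta$, and the point stays in the cube. A set of volume $\delta^{d+2}$ thus satisfies every returned inequality, which is a contradiction.

Bisect $[0,K]$, moving the lower endpoint on rejection and the upper endpoint on acceptance, and keep all columns. When the interval has length at most $\delta$, we have $G(R)-v(\mathcal C)\le8K^3\delta$. Take $\delta=\epsilon/(8K^3)$. Only polynomially many posteriors have been computed, which proves~(ii).\hfill$\square$

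\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We reduce from the following problem. Given $k$ lists $(a_{j,i})_{0\le i<I}$ of nonnegative integers, with $I\ge2$, and a nonnegative integer $T$, decide whether $\sum_{j=1}^ka_{j,i_j}=T$ for some choice of indices. Put $A=1+T+\sum_j\max_ia_{j,i}$ and $B=3I-2$.

\paragraph{A polytope with few equations}
Let $\y=(\y_0,\y_1,\dots,\y_k)$. Here $\y_0$ is a distribution on $\{-,0,+\}$. For $j\ge1$, $\y_j$ is a distribution on pairs $(i,b)\in\{0,\dots,I-1\}\times\{0,1\}$, with expectation $\mathbb E_j$. Put $\xi=3i+b$, $\tau_j=\mathbb E_j\xi/B\in[0,1]$ and $\tau_{k+1}=1/2$. Let $\mathcal G$ consist of the $\y$ satisfying
\begin{equation}\label{eq:G}
\mathbb E_jb=\tau_{j+1}\quad(1\le j\le k),\qquad\sum_j\mathbb E_ja_{j,i}-T=4A\big(y_0(+)-y_0(-)\big).
\end{equation}
It contains a strictly positive rational point $\bar\y$. Take $\y_j$ uniform for $j\ge1$, so that every $\tau_j=1/2$. If $\upsilon\in(-A,A)$ is the resulting left side of the last equation, take $y_0(\pm)=1/3\pm\upsilon/(8A)$.

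Define the affine function
\[
\ell(\y)=\sum_{j=1}^kB^{-2j}\mathbb E_j[\xi^2-b]+\tfrac14B^{-2k}+y_0(+)+y_0(-)\in[0,3].
\]
On $\mathcal G$ we have $B^2\tau_j^2-\tau_{j+1}^2=\mathbb E_j[\xi^2-b]-(\operatorname{Var}_j\xi-\operatorname{Var}_jb)$. Multiplying by $B^{-2j}$ and summing gives
\begin{equation}\label{eq:var}
\ell-\tau_1^2=\sum_{j=1}^kB^{-2j}(\operatorname{Var}_j\xi-\operatorname{Var}_jb)+y_0(+)+y_0(-).
\end{equation}
For two independent samples from $\y_j$, the quantity $(\xi-\xi')^2-(b-b')^2$ is zero if $i=i'$ and at least $3$ otherwise. Let $\varepsilon_j$ be one minus the largest probability of a value of $i$. Then $\operatorname{Var}_j\xi-\operatorname{Var}_jb\ge\varepsilon_j$, and this difference is zero when $\varepsilon_j=0$.

In a yes-instance, fix $i=i_j$ in block $j$ according to a solution. Choose the laws of the bits for $j=k,\dots,1$ to satisfy~\eqref{eq:G}, and set $y_0(0)=1$. This gives $\y^\dagger\in\mathcal G$ with $\ell=\tau_1^2$.

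In a no-instance, take any $\y\in\mathcal G$ and let $i_j$ be a most likely index in block $j$. Then
\[
1\le\Big|\sum_ja_{j,i_j}-T\Big|\le A\sum_j\varepsilon_j+4A\big(y_0(+)+y_0(-)\big).
\]
By~\eqref{eq:var}, $\ell-\tau_1^2\ge2\Gamma$ throughout $\mathcal G$, where $\Gamma=B^{-2k}/(8A)$.

\paragraph{A fixed three-letter source}
Let
\[
g(u)=\frac{h(1+u)+h(1-u)}2=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)},\qquad
\p^\circ=(2^{-10},2^{-10},1-2^{-9}),\qquad\q^\circ=(\tfrac12,\tfrac14,\tfrac14).
\]
For a distribution $\mathbf v$ on three letters, put $f_\beta(\mathbf v)=\beta g(v_1-v_2)-D(\mathbf v\|\p^\circ)$. We have
\[
D_0:=D(\q^\circ\|\p^\circ)=6\log2-\tfrac14\log(1-2^{-9})\in(4.159,4.160),\qquad g(1/4)\in(0.03158,0.03159).
\]
Thus $\beta_0=D_0/g(1/4)$ lies in $(131,132)$, and $f_{\beta_0}(\q^\circ)=0$. We need two properties.

\emph{Property 1. If $(\beta,\mathbf a,\mathbf v)$ is sufficiently close to $(\beta_0,\p^\circ,\q^\circ)$, where $\mathbf a,\mathbf v$ are distributions, and $f_\beta(\mathbf v)\le0$, then $f_\beta\le0$ on the segment from $\mathbf a$ to $\mathbf v$.}

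On $\mathcal O=\{v_1,v_2<2^{-9}\}$, the function $f_\beta$ is concave for $0<\beta<132$, because $2\beta g''(v_1-v_2)<512$. Its value and its gradient along the simplex vanish at $\p^\circ$. Hence $f_\beta\le0$ on $\mathcal O$.

Next let $\q_t=(1-t)\p^\circ+t\q^\circ$ and $\psi(t)=D(\q_t\|\p^\circ)-t^2D_0$. The series for $g$ gives $f_{\beta_0}(\q_t)\le-\psi(t)$, with equality at $t=1$. We have $\psi(0)=\psi'(0)=\psi(1)=0$ and
\[
\psi''(0)=\chi^2(\q^\circ\|\p^\circ)-2D_0\ge255-2D_0>0,\qquad
\psi'(1)=D(\p^\circ\|\q^\circ)-D_0\le\log4-D_0<0.
\]
So $\psi$ is positive near both ends of $(0,1)$. If it were not positive throughout, it would have at least five zeros in $[0,1]$, counted with multiplicity. By Rolle's theorem this contradicts
\[
\psi''''(t)=2\sum_x\frac{(q^\circ(x)-p^\circ(x))^4}{q_t(x)^3}>0.
\]
Thus $f_{\beta_0}(\q_t)<0$ on $(0,1)$, and its derivative at $t=1$ is at least $-\psi'(1)>0$.

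Choose $0<t'<t''<1$ such that $\q_t\in\mathcal O$ on $[0,t']$ and the derivative is positive on $[t'',1]$. These two conditions, and strict negativity on $[t',t'']$, persist under small changes of $\beta$ and the endpoints. Property~1 follows.

\emph{Property 2. There are vectors $\mathbf e,\mathbf e'$ with zero sum such that, at $\q^\circ$,}
\[
\langle\nabla f_{\beta_0},\mathbf e\rangle=0,\qquad\mathbf e^\top\nabla^2f_{\beta_0}\,\mathbf e=2,\qquad\langle\nabla f_{\beta_0},\mathbf e'\rangle=1.
\]
For $\mathbf e'$ take a multiple of $\q^\circ-\p^\circ$. The derivative along $((\kappa+1)/2,(\kappa-1)/2,-\kappa)$ vanishes for
\[
\kappa=\frac{\frac12\beta_0\log\frac53-\frac12\log2}{\frac{21}2\log2+\log(1-2^{-9})}\in(4,5).
\]
The second derivative in this direction is
\[
\tfrac{16}{15}\beta_0-\tfrac12(\kappa+1)^2-(\kappa-1)^2-4\kappa^2>139-134>0.
\]
Rescaling gives $\mathbf e$. These formulas allow $\beta_0,\mathbf e,\mathbf e'$ to be computed in time polynomial in the number of digits.

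\paragraph{Embedding the polytope}
Let $\delta=c'\Gamma$, where $c'>0$ is a sufficiently small absolute rational constant. Choose rational $\beta,\tilde{\mathbf e},\tilde{\mathbf e}'$ within $\delta^3$ of $\beta_0,\mathbf e,\mathbf e'$, keeping the zero sums. Define the affine map
\[
\mathbf v(\y)=\q^\circ+\delta\,\tau_1(\y)\,\tilde{\mathbf e}+\delta^2\big(\Gamma-\ell(\y)\big)\tilde{\mathbf e}'.
\]
Taylor's formula and Property~2 give
\[
f_\beta(\mathbf v(\y))=\delta^2(\tau_1^2-\ell+\Gamma)+O(\delta^3),
\]
with an absolute implied constant. Put $\varphi=\delta^2\Gamma/4$. In a yes-instance, $f_\beta(\mathbf v(\y^\dagger))\ge2\varphi$. In a no-instance, $f_\beta(\mathbf v(\y))\le0$ for all $\y\in\mathcal G$.

Let $\mathbf a=(\p^\circ-\delta\mathbf v(\bar\y))/(1-\delta)$, a distribution within $O(\delta)$ of $\p^\circ$. The alphabet $\mathcal X$ consists of the three letters, one letter for each coordinate of $\y$, and a letter $*$. For a small rational $\pi>0$, fixed below, put
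\[
\q(t,\y)=\Big((1-\pi)\big[(1-t)\mathbf a+t\mathbf v(\y)\big],\ \frac{\pi t\,\y}{k+1},\ \pi(1-t)\Big),\qquad t\in[0,1],\ \y\in\mathcal G.
\]
The source distribution is $\p=\q(\delta,\bar\y)$. It is strictly positive, and its first three entries are $(1-\pi)\p^\circ$.

The set of all $\q(t,\y)$ is cut out of $\Delta_{\mathcal X}$ by $2k+5$ affine equations. Indeed, put $t=1-q(*)/\pi$ and impose:
\begin{itemize}
\item mass $\pi t/(k+1)$ on each of the $k+1$ blocks;
\item the $k+1$ equations~\eqref{eq:G}, multiplied by $t$;
\item the formula above for the first three entries.
\end{itemize}
These are affine in $(t,t\y)$ and the first three entries, hence in $\q$. Nonnegativity forces $t\in[0,1]$, and at $t=0$ all blocks vanish.

Using $\sum_xq(x)=1$, write the equations as $\mathbf C\q=\mathbf 0$. Append the negative of the sum of the rows, so that every column of $\mathbf C$ sums to zero. Let $|\mathcal S|=2k+6$ and $V(s|x)=1/|\mathcal S|+\zeta C_{sx}$, with a rational $\zeta>0$ small enough for positivity. Since $\mathbf C\p=\mathbf 0$, the set $\mathcal P$ of private posteriors from Appendix~\ref{app:rate} is exactly $\{\q(t,\y)\}$.

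Finally, let $\Pr(Y=1|X=x)$ be $1$ for the first letter, $0$ for the second, and $1/2$ otherwise. Take $S$ and $Y$ conditionally independent given $X$. Then $Y$ is uniform. For $\q=\q(t,\y)$, write $\mathbf v=(1-t)\mathbf a+t\mathbf v(\y)$. Let $\boldsymbol\rho$ and $\bar{\boldsymbol\rho}$ be $\q$ and $\p$ conditioned on the letters after the first three. With $D_X,D_Y$ as in Appendix~\ref{app:rate}, the chain rule and convexity of $g$ give
\begin{equation}\label{eq:F}
\beta D_Y(\q)-D_X(\q)=\beta g\big((1-\pi)(v_1-v_2)\big)-(1-\pi)D(\mathbf v\|\p^\circ)-\pi D(\boldsymbol\rho\|\bar{\boldsymbol\rho})\le(1-\pi)f_\beta(\mathbf v).
\end{equation}
At $t=1$, the left side differs from $f_\beta(\mathbf v)$ by $O(\pi/\min_x\bar\rho(x))$. The vector $\bar{\boldsymbol\rho}$ does not depend on $\pi$. Take $\pi$ to be a sufficiently small absolute multiple of $\varphi\min_x\bar\rho(x)$. The difference is then at most $\varphi$, and $4\le D_X(\q(1,\y))\le5$.

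\paragraph{The gap}
Let $p_{\min}=\min_xp(x)$, $R=\varphi p_{\min}/2$ and $\vartheta=R\varphi/12$.

In a no-instance, Property~1 and~\eqref{eq:F} give $\beta D_Y\le D_X$ on $\mathcal P$. Every private mechanism, on any alphabet, therefore has $\beta I(U;Y)\le I(X;U)$. Hence $L^\star=0$ and $\beta G(R)\le R$.

In a yes-instance, $\q^\dagger=\q(1,\y^\dagger)$ satisfies $\beta D_Y(\q^\dagger)\ge D_X(\q^\dagger)+\varphi$. Let $\omega>0$ solve
\[
\omega D_X(\q^\dagger)+4\omega^2/p_{\min}=R.
\]
Then $\omega\le R/4$, so $4\omega/p_{\min}\le\varphi/2\le1$ and $\omega\ge R/6$. Use the binary mechanism with posterior $\q^\dagger$ of weight $\omega$ and second posterior $\q'=(\p-\omega\q^\dagger)/(1-\omega)\in\mathcal P$. Since $D_X(\q')\le\chi^2(\q'\|\p)\le4\omega^2/p_{\min}$, its rate is at most $R$. Also,
\[
\beta I(U;Y)\ge\omega\big(D_X(\q^\dagger)+\varphi\big)\ge R+\omega\varphi/2\ge R+\vartheta.
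\]
Thus $L^\star\le-\vartheta$ and $\beta G_m(R)\ge R+\vartheta$ for every $m\ge2$. Accuracy $\epsilon=\vartheta/400$ separates the two cases in either problem.

The rate constraint is active in both cases. A binary mechanism giving weight $p_{\min}/2$ to $\q(1,\bar\y)$ has utility greater than $p_{\min}/100$, whereas $G(R)\le R<p_{\min}/100$.

\paragraph{Complexity}
The construction time, $N$ and $\log(1/\epsilon)$ are bounded by $(kI\log(2A+1))^{c_1}$ for an absolute constant $c_1$. Subset Sum is the special case in which every list has the form $(0,a_j)$. This proves~(i).

For~(ii), combine the sparsification lemma~\cite{ipz} with the standard reduction from 3-SAT to Subset Sum, which uses two integers for each variable and each clause. Under ETH, there is then $c_2>0$ such that Subset Sum with $r$ integers of $O(r)$ bits cannot be solved in time $O(2^{c_2r})$.

Fix $c<c_2/(9c_1)$ and $s\ge\max\{8,1/c\}$. Let $k=\lfloor(s-6)/2\rfloor\ge s/9$. Split the integers into $k$ groups of size $\lceil r/k\rceil$, padding with zeros, and list all subset sums of each group. Then $I\le2^{r/k+1}$ and $|\mathcal S|\le s$. An algorithm with exponent $cs\ge1$ would solve Subset Sum, including the reduction, in time $2^{9c_1cr}r^{O(s)}=O(2^{c_2r})$. This contradicts ETH.\hfill$\square$

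\end{document}
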